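# Finding the k Most Probable Equivalence Classes of Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior probability of an equivalence class of Bayesian networks is the probability of one member times the number of members. The k best-scoring classes therefore need not be the k most probable ones. We determine the worst-case cost of finding the latter on n variables. We give an algorithm that finds them, each within a factor 1−ε, in time $k(n/\varepsilon)^{O(n)}$. A second algorithm takes time $k2^{n+o(n)}$ when the in-degree is small. The exact problem is much harder. Under the Exponential Time Hypothesis (ETH), the single most probable class cannot be found in time $2^{o(n^2)}$, even for the BDeu score on binary data. Under Gap-ETH, no constant factor can be achieved in time $2^{o(n\log n)}$. Both lower bounds are tight up to the constant in the exponent.

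## Introduction

When data are scarce, many Bayesian network (BN) structures are plausible, and it is common to average over a short list of them. Tian, He, and Ram (2010) list the k best-scoring DAGs. The algorithm *kBestEC* of Chen and Tian (2014) lists the k best-scoring equivalence classes (ECs). Both papers judge a list by the posterior probability Δ that it covers, under a uniform prior over DAGs.

Ranking classes by score does not maximize Δ, because a class may contain anywhere from 1 to $n!$ DAGs. The effect is visible in Table 1 of (Chen and Tian 2014). On the data set Syn-1, the best-scoring class has $\Delta=1.69\times10^{-5}$, while the ten best have $\Delta=3.34\times10^{-4}$. So one of the other nine is more than twice as probable as the first. In the worst case the ratio approaches $n!$, as a nearly flat score that favors the empty DAG shows. We ask how hard it is to find the k classes that do maximize Δ.

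Each ingredient of this question is well understood. A best-scoring DAG can be found by dynamic programming (DP) in time $2^n n^{O(1)}$ (Silander and Myllymäki 2006). The normalizing constant takes time $3^n n^{O(1)}$ (Tian and He 2009). The size of a given class was studied in (He, Jia, and Yu 2015; Talvitie and Koivisto 2019) and can be computed in polynomial time (Wienöbst, Bannach, and Liśkiewicz 2021).

However, these results do not maximize the product of size and likelihood. The successors of *kBestEC* are much faster in practice but still select by score (Chen, Choi, and Darwiche 2016; Liao et al. 2019). Exact sampling (Talvitie, Vuoksenmaa, and Koivisto 2019) meets a class of probability p after about 1/p draws, and the largest p can be $2^{-\Omega(n^2)}$. Li, Nguyen, and Lu (2026) cover posterior mass with few regions by adaptively exploring a partition that the user supplies. The only worst-case guarantees we know for our question are the factor $n!$ obtained by ranking by score, and exhaustive search in time $2^{O(n^2)}$.

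In this paper we prove the following bounds. The lower bounds hold already for k = 1.

| Task | Upper bound | Lower bound |
|---|---|---|
| Exact | $2^{O(n^2)}$ (exhaustive search) | no $2^{o(n^2)}$, under ETH |
| Factor 1−ε | $k(n/\varepsilon)^{O(n)}$ | no constant factor in $2^{o(n\log n)}$, under Gap-ETH |
| Factor $1-n^{-O(1)}$, in-degree d | $k2^{n+o(n)}$ for $d\le 0.99\frac{\log n}{\log\log n}$ | no single bound $c^n$ for all $d=O(\log n)$, under ETH |

The first algorithm rests on a structural fact: all but an ε fraction of any class can be assembled from pieces in a small family that does not depend on the data. The second runs the recursion of *kBestEC* on a larger state space. The lower bounds show that the size of a class can count the satisfied clauses of a formula with order $n^2$ variables.

## Preliminaries

Let V be a set of n nodes. For a DAG G, let $Pa_v$ be the parent set of v and $Fa_v=Pa_v\cup\{v\}$ its family. We write $G[W]$ for the subgraph induced on W. A set is *ancestral* if it contains the parents of all its nodes. We write log for $\log_2$.

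A *v-structure* is a triple $u\to v\leftarrow w$ with u and w nonadjacent. An orientation of a graph is *moral* if it is acyclic and has no v-structure.

**Theorem 1** (Verma and Pearl 1990) *Equivalence of DAGs amounts to equality of their skeletons and of their sets of v-structures.*

Thus a class over V induces a class over every subset of V, and the moral orientations of a graph, if there are any, form one class. Let $G\oplus Pa_v$ be G with a new sink v added. As observed in (Chen and Tian 2014), $G\oplus Pa_v$ and $G'\oplus Pa_v$ are equivalent exactly when G and G′ are.

We also use a *gluing property*. If two DAGs intersect in a clique on which they agree, their union is acyclic. Indeed, a cycle would split into paths that each lie in one of the DAGs and move forward in the order of the clique.

We assume that $score(G)=\sum_v score_v(Pa_v)$ and that equivalent DAGs have equal scores. Local scores are given in a table, and arithmetic on scores has unit cost.

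**Definition 1** [*Mass*] *The mass of a class E is*
$$mass(E)=|E|\exp(score(E)).$$
*Let $E^*_1,E^*_2,\dots$ be the classes in order of nonincreasing mass. Distinct classes $E_1,\dots,E_k$ form an ε-list if $mass(E_i)\ge(1-\varepsilon)\,mass(E_i^*)$ for all i.*

When $score(G)=\ln\Pr(G,D)$ for data D, mass is proportional to posterior probability. An ε-list then attains at least 1−ε times the largest possible Δ.

**Definition 2** [*Layout*] *A layout is a sequence of triples $(K_j,P_j,C_j)$, where the $K_j$ partition V, $P_j\subseteq K_1\cup\dots\cup K_{j-1}$, and $C_j$ is a class over $K_j$. Its DAGs are obtained by choosing a member of each $C_j$ and adding all edges from $P_j$ to $K_j$.*

Two nonadjacent parents of a node in $K_j$ lie both in $P_j$ or both in $K_j$. Hence the DAGs of a layout have the same v-structures and belong to one class E. The *value* of the layout is $score(E)+\sum_j\ln|C_j|$, which is at most $\ln mass(E)$. The decomposition of an essential graph into chain components gives the following.

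**Theorem 2** (Andersson, Madigan, and Perlman 1997) *Every class is exactly the set of DAGs of a layout in which each $C_j$ consists of the moral orientations of a connected graph.*

Both algorithms use the next observation.

**Proposition 1** *Suppose that every class E is given a value between $\ln((1-\varepsilon)\,mass(E))$ and $\ln mass(E)$. Then the k classes of largest value, in order, form an ε-list.*

*Proof.* Each of $E_1^*,\dots,E_i^*$ has value at least $\ln((1-\varepsilon)\,mass(E_i^*))$. Therefore so does the class with the i-th largest value. □

## Finding the k Most Probable Equivalence Classes

Once the classes $C_j$ of a layout are fixed, the sets $P_j$ can be optimized separately. The difficulty is that there are $2^{\Theta(n^2)}$ choices for the $C_j$. We show that $(n/\varepsilon)^{O(n)}$ of them suffice. Put $\delta=\varepsilon/n$.

**Definition 3** [*Insertion*] *A covered path is a sequence $x_1,\dots,x_j$, with $j\ge1$, such that $Pa_{x_{i+1}}=Fa_{x_i}$ for $i<j$. To insert a new node y is to choose a covered path and give y the parents $Pa_{x_1}$ and the children $x_1,\dots,x_j$.*

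The edges of such a path are covered in the sense of (Chickering 1995). Distinct nodes of a DAG have distinct families, so a covered path is determined by its ends. Hence there are at most $n^2$ ways to insert y, whereas there are exponentially many ways to add it as a sink.

**Definition 4** [*Successor*] *Let C be a class over K, and let Y be a nonempty set disjoint from K. Let $Ins(C,Y)$ be the set of DAGs obtained from members of C by inserting the nodes of Y one at a time, in any order. A class over $K\cup Y$ is a successor of C if it contains at least $\delta|C|/(2n^{|Y|})$ DAGs of $Ins(C,Y)$.*

**Algorithm 1** has three steps.

1. Compute the smallest family $\mathcal F$ of classes that contains the one-node classes and is closed under successors.
2. For each sequence of pairs $(K_j,C_j)$ such that the $K_j$ partition V and all $C_j\in\mathcal F$, find the k tuples $(P_j)$ that give the layouts of largest value.
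3. Give each class the largest value of a layout found for it, and return the k classes of largest value.

Two lemmas show that $\mathcal F$ is rich enough.

**Lemma 1** *Let G be a DAG over the disjoint union of U and Y. Suppose that G is equivalent to a DAG $G_0$ in which U is ancestral, and that no node of Y is a sink of G. Then G arises from $G[U]$ by inserting the nodes of Y one at a time.*

*Proof.* We use induction on $|Y|$. If Y is nonempty, $G_0$ has a sink $y\in Y$. Let x be any child of y in G.

Every other parent u of x in G is adjacent to y. Otherwise $y\to x\leftarrow u$ would be a v-structure of G but not of $G_0$. Every other neighbor u of y is adjacent to x. Otherwise $u\to y\leftarrow x$ would be a v-structure of $G_0$ but not of G.

So the children of y form a clique, ordered by G as $x_1,\dots,x_j$. By acyclicity, the parents of $x_i$ in $G-y$ are exactly the parents of y together with $x_1,\dots,x_{i-1}$. Thus G arises from $G-y$ by inserting y. Each parent of y is also a parent of $x_1$, so no node of $Y\setminus\{y\}$ is a sink of $G-y$. The induction hypothesis applies to $G-y$ and $G_0-y$. □

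**Lemma 2** *For every class E there is a layout with all $C_j\in\mathcal F$ whose DAGs belong to E and number at least $(1-\varepsilon)|E|$.*

*Proof.* We choose $K_1,K_2,\dots$ in turn. Suppose that $K_1,\dots,K_i$ have been chosen, with union $A\ne V$. Let E′ be the nonempty set of members of E in which every $K_1\cup\dots\cup K_j$ with $j\le i$ is ancestral.

Take $G\in E'$ and a source v of $G-A$. Put $P=Pa_v$ and $K=\{v\}$. We enlarge K while maintaining three conditions:

1. $A\cup K$ is ancestral in some member of E′.
2. For every node of K, its set of neighbors in A is P.
3. The class C induced by E on K belongs to $\mathcal F$.

If $A\cup K$ is ancestral in at least a 1−δ fraction of E′, we stop and take $(K,P,C)$ as the next triple.

Otherwise, for $G\in E'$ let $Y(G)$ be the set of ancestors of K outside $A\cup K$. It is nonempty for more than a δ fraction of E′. Since
$$\sum_{\emptyset\ne Y\subseteq V}n^{-|Y|}=(1+1/n)^n-1<2,$$
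some nonempty Y equals $Y(G)$ for at least a fraction $\delta'=\delta/(2n^{|Y|})$ of E′. Put $A'=A\cup K\cup Y$. In each such G, the set A′ is ancestral and every node of Y has a child in $K\cup Y$. We check the three conditions for $K\cup Y$. The first is immediate.

For the second, apply Lemma 1 to $G[A']$ with $U=A\cup K$. As A is ancestral, an inserted node has no child in A, and it copies its parents from a node $x_1\notin A$. By induction over the insertions, its set of neighbors in A is P.

For the third, let C′ be the class induced on $K\cup Y$. Let E″ consist of the members of E′ in which A′ is ancestral. In a member of E″, replace the subgraph on $K\cup Y$ by any member of C′. This preserves acyclicity and the required ancestral sets. By the second condition it also preserves the v-structures. Hence every member of C′ occurs equally often as a restriction of a member of E″.

It follows that at least $\delta'|C'|$ members of C′ have no sink in Y. By the first condition for K, the set K is ancestral in some member of C′. So Lemma 1 places all those members in $Ins(C,Y)$. Moreover $|C'|\ge|C|$, since the subgraph on an ancestral set K can be replaced by any member of C. Thus C′ is a successor of C.

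The growth of K stops at the latest when $A\cup K=V$. Each completed triple retains at least a 1−δ fraction of E′. At the end at least $(1-\delta)^n|E|\ge(1-\varepsilon)|E|$ members remain, and all of them are DAGs of the layout. □

**Theorem 3** *For $0<\varepsilon<1$, Algorithm 1 returns an ε-list in time $k(n/\varepsilon)^{O(n)}$.*

*Proof.* Give each class the largest value of any of its layouts over $\mathcal F$. By Lemma 2, Proposition 1 applies. In Step 2, different tuples $(P_j)$ give different skeletons. A discarded layout is therefore matched or beaten by retained layouts of k distinct classes, and discarding it is harmless.

We turn to the run-time. We have $|Ins(C,Y)|\le|Y|!\,n^{2|Y|}|C|\le n^{3|Y|}|C|$. Classes are disjoint, so C has at most $2n^{4|Y|}/\delta$ successors over $K\cup Y$. A derivation of a class over K follows one of at most $n^{|K|}$ ordered partitions of K. Hence $\mathcal F$ has at most $(2n^5/\delta)^{|K|}$ classes over K.

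Successors are found in time $n^{O(n)}$ by listing C, which has at most $n!$ members, and sorting $Ins(C,Y)$ into classes. So Step 1 meets the bound.

Step 2 examines at most $n^n(2n^5/\delta)^n$ sequences. For each, the value is a sum of terms that each depend on one $P_j$. Keeping the k best partial sums as j increases takes time $k2^nn^{O(1)}$. Step 3 is a sort, and $\log k=O(n^2)$. □

## A Faster Algorithm for Small In-degree

We now consider only DAGs of in-degree at most d. Equivalent DAGs have the same multiset of in-degrees, since they are connected by covered edge reversals (Chickering 1995). So this is a restriction on classes.

The algorithm removes sinks one at a time, as *kBestEC* does, and counts orientations along the way. The counts are indexed by orders and subsets of a clique, as in the algorithm of Talvitie and Koivisto (2019) for a fixed graph. We round them, as de Campos (2011) does for MAP inference. We keep few of them at once by treating the largest subtree first, as in register allocation (Sethi and Ullman 1970).

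**Definition 5** [*Table*] *Let S be a clique of a graph H. For an order σ of S and a set $X\subseteq S$, let $\tau(\sigma,X)$ be the number of moral orientations of H that order S by σ and in which X is the set of nodes of S with a parent outside S. We call τ the table of H with scope S.*

A *state* consists of a set W of remaining nodes, a set $P\subseteq W$, a stack of at most $1+\log n$ tables, and the number of moves made so far. The graphs H are not stored. There are four moves.

- **Start(S).** If the stack is empty, first choose a new P. Push the table of the complete graph on a nonempty $S\subseteq W\setminus P$, where $|P|+|S|\le d+1$.
- **Merge.** Suppose that the top two tables, in either order, are $\tau_1,\tau_2$ with scopes $S_1\supseteq S_2$. Replace them by
$$\tau(\sigma,X)=\sum\tau_1(\sigma,X_1)\,\tau_2(\sigma|_{S_2},X_2),$$
with scope $S_1$. The sum is over partitions of X into $X_1$ and $X_2$ such that $X_2$ lies in the longest prefix of σ contained in $S_2$.
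- **Remove(v).** Suppose that v is in the top scope S and in no other scope. Set $Pa_v=P\cup(S\setminus\{v\})$, gain $score_v(Pa_v)$, and delete v from W and S. Form the new table by adding each $\tau(\sigma,X)$ to the entry for the order $\sigma-v$ and the set $(X\setminus\{v\})\cup\{u: u\text{ follows }v\text{ in }\sigma\}$.
- **Close.** If the stack holds one table and its scope is empty, pop it and gain the natural logarithm of its only entry.

After each Merge and Remove, every positive entry is rounded down to a power of $1+\varepsilon/(2n)$. A *run* has at most 3n moves. It leads from $W=V$ to $W=\emptyset$, with an empty stack at both ends. Its value is its total gain, and its parent sets form a DAG.

**Lemma 3** *A run whose DAG lies in E has value at most $\ln mass(E)$. Every class E of in-degree at most d has a run of value at least $\ln((1-\varepsilon)\,mass(E))$. Without rounding, it has a run of value $\ln mass(E)$.*

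*Proof.* First ignore rounding. Associate a graph with each table: Start creates a complete graph, Merge takes a union, and Remove leaves the graph unchanged. We claim that each table is the table of its graph. This is clear for Start and Remove.

A removed node belongs to only one graph, so the graphs $H_1,H_2$ in a Merge intersect exactly in the clique $S_2$. By the gluing property, an orientation of their union is moral exactly when both restrictions are moral and no node of $S_2$ has parents in both $H_1-S_2$ and $H_2-S_2$. This is the condition in the sum, which proves the claim.

At a Close, the nodes of the graph are those removed since the stack was last empty. Its edges are the pairs $\{u,v\}$ with $u\in Pa_v\setminus P$. These parent sets are cliques, so the run orients the graph morally. The closed graphs and their sets P, taken in reverse order, thus form a layout that contains the DAG of the run and has the same value. Rounding only lowers the value. This proves the first statement.

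Now take the layout of E from Theorem 2 and process its triples in reverse order, with $P=P_j$. Fix a member of $C_j$ and let $B_v$ be the family of v in it. If v has parents there, let $p(v)$ be the last one in a topological order. Morality gives $B_v\setminus\{v\}\subseteq B_{p(v)}$. Iterating shows that every node of $B_v\setminus\{v\}$ lies above v in the forest defined by p. Since the skeleton is connected, this forest is a tree.

Apply the following procedure Visit(v) to its root.

1. If v is a leaf, do Start($B_v$). Otherwise Visit a child with a largest subtree, then do Start($B_v$) and Merge.
2. For each other child, Visit it and Merge.
3. Do Remove(v).

Nodes are removed in postorder, so $B_v\subseteq W$ when it is needed. At Remove(v), the other scopes are sets $B_u$ with u above v, and these do not contain v. The stack height needed for a subtree of size $s\ge2$ is at most the largest of 2, the height for size $s-1$, and one more than the height for size $s/2$. It is therefore at most $1+\log s$.

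The run has 3n moves, and its unrounded value is $\ln mass(E)$. It makes at most 2n roundings. Each table is used once, and each update is linear in each input with nonnegative coefficients. The total loss is thus a factor of at most $(1+\varepsilon/(2n))^{2n}\le 1/(1-\varepsilon)$. □

**Algorithm 2** generates the reachable states and processes them backward. A completion of a run from a given state defines a DAG over W. Each state keeps the k classes over W with the best completion values, storing one DAG for each. It selects them from the lists of the states one move ahead, after adding the gain of the move and, for Remove, applying $\oplus Pa_v$. The output is the list of the initial state.

**Theorem 4** *Let $\kappa=2^{d+1}(d+1)!$. Algorithm 2 returns an ε-list for the classes of in-degree at most d in time $k2^n(n/\varepsilon)^{O(\kappa\log n)}$. This is $k2^{n+o(n)}$ if $\varepsilon\ge n^{-O(1)}$ and $d\le(1-\eta)\log n/\log\log n$ for a fixed $\eta>0$. For fixed d, the algorithm without rounding is exact and takes time $k2^{O(n)}$.*

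*Proof.* Prepending a move to a completion adds a fixed gain and maps classes to classes injectively. A class omitted from a list is therefore matched or beaten by k distinct classes after the move is prepended. By backward induction, each list holds k classes of largest value, or all classes if there are fewer. Lemma 3 and Proposition 1 give correctness.

A table has at most κ entries. Each is at most $n!$ and so has $O(n^2\log n/\varepsilon)$ possible rounded values. There are $n^{O(d+1)}$ choices for P, for a scope, and for a move. This gives the first bound. The second follows from $\kappa\le(2d+2)^{d+1}\le n^{1-\eta+o(1)}$.

Without rounding, a graph with j removed nodes has at most dj edges not inside its scope. Its entries are thus integers of size at most $2^{dj}$. The numbers j on the stack sum to at most n, so $2^{O(n)}$ states are reachable. □

## Lower Bounds

We use 3-CNF formulas with N variables, each occurring between 1 and $c_0$ times for a suitable constant $c_0$. By sparsification, ETH implies that for some $s_0>0$ their satisfiability cannot be decided in time $2^{s_0N}$ (Impagliazzo, Paturi, and Zane 2001).

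Gap-ETH asserts the same for distinguishing satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses (Dinur 2016; Manurangsi and Raghavendra 2017). Bounded occurrence may again be assumed (Papadimitriou and Yannakakis 1991).

**Theorem 5** *Let k = 1.*

*(a) Under ETH, a class of maximum mass cannot be found in time $2^{o(n^2)}$.*

*(b) Under Gap-ETH, a class within a constant factor of the maximum mass cannot be found in time $2^{o(n\log n)}$, whatever the constant.*

*(c) Under ETH, for every $c>1$ there is $c'$ such that no $O(c^n)$-time algorithm finds an ε-list for $d=\lfloor c'\log n\rfloor$ and $\varepsilon=n^{-c'}$.*

*Parts (a) and (b) hold for the BDeu score with equivalent sample size 1 and a uniform prior over DAGs, on $n^{O(n)}$ samples of binary variables given as a table of counts. In (a) the samples may also be listed one by one.*

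We first express a combinatorial problem through class sizes. We then realize the required scores by data, and finally encode formulas.

### Class Sizes That Count Nested Pairs

A *nesting instance* consists of a set Q of size q, integers $0<a<b<q$, r nonempty lists of a-subsets of Q, and t nonempty lists of b-subsets. A *selection* picks sets $S_1,\dots,S_r$ and $T_1,\dots,T_t$, one from each list. Let ν be the number of pairs $(i,j)$ with $S_i\subset T_j$, and let $\nu^*$ be its maximum.

Fix integers $1\le e\le q-a$ and $1\le f\le q-b$. Let V consist of Q and one *block* of new nodes for each list. Blocks of the first kind have e nodes, and blocks of the second kind have f nodes.

Write $S_X$ for the set selected for block X. The *selection graph* is the union of the cliques Q and $X\cup S_X$. In an orientation, a block is *active* if one of its nodes has a child in Q.

**Lemma 4** *An orientation of a selection graph is moral if and only if (i) it is acyclic on Q and on each $X\cup S_X$, (ii) $S_X$ is a prefix of the order on Q whenever X is active, and (iii) no node has parents in two blocks. The number of moral orientations is*
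$$q!\,(e!)^r(f!)^t\,(1+r\alpha+t\beta+\nu\alpha\gamma),\tag{1}$$
*where*
$$\alpha=\frac{\binom{a+e}{a}-1}{\binom qa},\qquad\beta=\frac{\binom{b+f}{b}-1}{\binom qb},\qquad\gamma=\frac{\binom{b-a+f}{b-a}-1}{\binom{q-a}{b-a}}.$$

*Proof.* Conditions (i) and (iii) are clearly necessary. If $x\in X$ has a child in Q, it is a parent of the last node of $S_X$. All predecessors of that node in Q must then be adjacent to x, which gives (ii). Conversely, (i) and the gluing property give acyclicity, while (ii) and (iii) make every parent set a clique.

Fix the order on Q. An inactive block has $e!$ or $f!$ arrangements. An active block contains a parent of the a-th or b-th node, according to its kind. So at most one block of each kind is active.

An active block of the first kind has $e!\,(\binom{a+e}{a}-1)$ arrangements. One of the second kind has $f!\,(\binom{b+f}{b}-1)$ if it is the only active block. If both kinds are active, the second block must come entirely after the a-th node, which leaves $f!\,(\binom{b-a+f}{b-a}-1)$ arrangements.

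Finally, a given a-set is a prefix in a fraction $1/\binom qa$ of the orders, and likewise for a b-set. Both are prefixes in a fraction $1/(\binom qa\binom{q-a}{b-a})$ if they are nested, and never otherwise. Summing the four cases gives (1). □

Note that $2^{-q}\le\alpha,\beta,\gamma\le1$. If $e=q-a$ and $f=q-b$, all three are at least 1/2.

We next define a score under which all selections tie. For $|A|\ge2$, let $c_G(A)=1$ if some node of A has all other nodes of A as parents, and let $c_G(A)=0$ otherwise. This is the characteristic imset of G, which is constant on classes (Studený, Hemmecke, and Lindner 2010). Hence any coefficients ρ define a score-equivalent function
$$score(G)=\sum_{|A|\ge2}\rho(A)\,c_G(A)=\sum_v\big(F(Fa_v)-F(Pa_v)\big),\qquad F(S)=\sum_{A\subseteq S,\,|A|\ge2}\rho(A).\tag{2}$$

Call a set *allowed* if it lies in Q, or in $X\cup S$ for a block X and a set S on its list. Call a pair *inner* if it lies in Q or in one block. Put $\omega=\lceil n\ln n\rceil$. Let $\rho(A)$ be the sum of those of the following terms that apply:

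- $n^2\omega$ if A is an inner pair;
- $\omega$ if A consists of one node of Q and one block node;
- $-2\omega$ if A is not allowed.

For a block node x, let $a_x\in\{a,b\}$ be the size of the sets on its list. Let I be the number of inner pairs. Every clique of a selection graph is allowed, so its moral orientations have score $s^*=n^2\omega I+\omega\sum_xa_x$. Let $\mu(\nu)$ be $\exp(s^*)$ times the quantity (1).

**Lemma 5** *The maximum mass of a class is $\mu(\nu^*)$.*

*Proof.* A best selection attains this mass. We show that no class exceeds it.

If a DAG G omits an inner pair, its score is at most $n^2\omega(I-1)+n^2\omega/4<s^*$. Suppose that it omits none. For a block node x, let $\Gamma(x)$ be its set of neighbors in Q. Then $\Gamma(x)\cup\{x\}$ is a clique. Its subsets that contain x contribute
$$\omega|\Gamma(x)|-2\omega\,\big|\{B\subseteq\Gamma(x):B\cup\{x\}\text{ is not allowed}\}\big|.$$
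If $|\Gamma(x)|>a_x$, there are at least $\binom{|\Gamma(x)|}{a_x+1}\ge|\Gamma(x)|-a_x$ such sets B. So the contribution is at most $\omega a_x$, with equality only if $\Gamma(x)$ is on the list. All sets not yet counted, other than inner pairs, contribute at most zero.

Thus $score(G)\le s^*$. Scores are multiples of ω, so a class of smaller score has mass at most $n!\exp(s^*-\omega)\le\exp(s^*)$.

It remains to bound the size of a class E of score $s^*$. In every member of E, all inner pairs are adjacent, every $\Gamma(x)$ is on its list, and all families are allowed. In particular, no family meets two blocks. We need two facts about such a member.

*Fact 1: if x has a child in Q, then $\Gamma(x)$ is a prefix of Q.* The last node u of $\Gamma(x)$ is a child of x. So $Fa_u$ contains x and the whole prefix ending at u. As $Fa_u$ is allowed, this prefix has at most $a_x$ nodes, and it must equal $\Gamma(x)$.

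*Fact 2: if $x\to x'$ within a block and $\Gamma(x)\ne\Gamma(x')$, then x′ has no child in Q.* Suppose that $x'\to u'\in Q$. Then $\Gamma(x')$ is a prefix and $\Gamma(x)$ is not. So x has no child in Q, and it has a neighbor u beyond the prefix $\Gamma(x')$. This gives the cycle $u\to x\to x'\to u'\to u$.

In the situation of Fact 2, any $u\in\Gamma(x')\setminus\Gamma(x)$ gives a v-structure $x\to x'\leftarrow u$. The edge $x\to x'$ then has the same direction throughout E. Consequently the set $S_X=\Gamma(\text{first node of }X)$ is the same in all members of E. These sets form a selection. By Fact 2, only nodes with $\Gamma(x)=S_X$ can have children in Q.

Map each member of E to an orientation of this selection graph, as follows. Keep the orders on Q and on the blocks, and keep the edges directed from blocks into Q. Direct all other edges between $S_X$ and X toward X. The map is injective, since the members of E share a skeleton.

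The image satisfies (ii) by Fact 1, and (iii) because families are allowed. By Fact 2 and acyclicity, the children in Q of each block node form a final segment of $S_X$, and these segments do not grow along the order of the block. So $X\cup S_X$ has no directed triangle, and (i) holds. By Lemma 4, $|E|$ is at most the quantity (1) for this selection. □

### Realizing the Score by Data

**Lemma 6** *Suppose that $-2\omega\le\rho(A)\le n^2\omega$ for all A and that n is large. In time $2^{O(n)}$ one can compute the counts of $m=2^nn^{5n}$ samples of n binary variables whose BDeu score, with equivalent sample size 1, equals (2) up to a constant independent of G and an error of at most $n^{-2n}$.*

*Proof.* The BDeu score (Heckerman, Geiger, and Chickering 1995) is $\sum_v(B(Fa_v)-B(Pa_v))$, where
$$B(S)=\sum_{z\in\{\pm1\}^S}\ln\frac{\Gamma(m_z+1/J)}{\Gamma(1/J)},\qquad J=2^{|S|}.$$
Here $m_z$ is the marginal count of z, and Γ now denotes the gamma function. Adding an affine function of $|S|$ to B shifts all scores equally.

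Put $m_0=n^{5n}$. Give each $z\in\{\pm1\}^V$ the count $m_0\big(1+\sum_{|A|\ge2}\theta_A\prod_{v\in A}z_v\big)$. The $\theta_A$ will be integer multiples of $1/m_0$ of size at most $n^{O(1)}/\sqrt m$. The counts are then positive integers with sum m.

On S we have $m_z=(m/J)(1+\xi_z)$, where ξ has mean 0 and mean square $\sum_{A\subseteq S}\theta_A^2$. We apply Stirling's formula,
$$\ln\Gamma(x+y)=(x+y-\tfrac12)\ln x-x+\tfrac12\ln2\pi+O(1/x)\qquad(0\le y\le1),$$
together with $(1+\xi)\ln(1+\xi)=\xi+\xi^2/2+O(|\xi|^3)$. Up to an affine function of $|S|$ and an error $2^{O(n)}/\sqrt m$, this gives
$$B(S)=\frac m2\sum_{A\subseteq S}\theta_A^2-\phi(|S|),\qquad\phi(|S|)=\frac J2\ln\frac m{2\pi}+\frac J2\ln J+J\ln\Gamma(1+1/J).$$

Write $\phi(|S|)=\sum_{A\subseteq S}\phi_{|A|}$, where $\phi_j$ is the j-th forward difference of φ at 0. The terms with $|A|\le1$ are affine in $|S|$. For $j\ge2$, the Taylor series of $\ln\Gamma(1+x)$ gives
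$$\phi_j=\tfrac12\ln\frac m{2\pi}+j\ln2+(-1)^j\sum_{i\ge2}(-1)^i\frac{\zeta(i)}i\,(1-2^{1-i})^j.$$
The last sum is $O(1)$ by Abel summation, since the alternating series has bounded partial sums and the factors $(1-2^{1-i})^j$ are monotone in [0,1].

Therefore $\rho(A)+\phi_{|A|}\ge\frac52n\ln n-2\omega-O(n)>0$. Choose $\theta_A$ within $1/m_0$ of $\sqrt{2(\rho(A)+\phi_{|A|})/m}$. Then B agrees with F up to an affine function and an error $2^{O(n)}/\sqrt m$. Since $\sqrt m\ge n^{5n/2}$, the lemma follows. □

### Encoding Formulas

Grouping variables is a known route to superexponential lower bounds (Cygan et al. 2017; Kowalik and Socała 2018). We need the following form of it. For any $g\ge1$, the variables and the clauses can each be split into $O(N/g+g)$ groups of size at most g, so that at most one literal occurrence links any variable group to any clause group.

To obtain the groups, greedily color the variables with $O(1)$ colors so that variables sharing a clause differ. Cut the color classes into groups of size at most g. Then color the clauses with $O(g)$ colors so that clauses meeting a common variable group differ, and cut again.

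*Proof of Theorem 5.* In each part, $\mu(\nu^*)$ will be larger for satisfiable formulas than for the other formulas under consideration. The size and score of a returned class can be computed within the time bounds, so a sufficiently accurate answer distinguishes the two cases.

*Construction for (a) and (c).* Let there be r variable groups and t clause groups. Each group is linked to at most $L=O(g)$ others. Choose nonempty sets $A_1,\dots,A_r\subseteq R$ such that none is covered by at most L of the others. Choose $A'_1,\dots,A'_t\subseteq R'$ in the same way, with R′ disjoint from R.

An assignment to variable group i determines the set $\mathcal J$ of clause groups linked to i by a true literal. A choice of one literal in each clause of group j determines the set $\mathcal I$ of variable groups of the chosen literals. Put
$$S_i=A_i\cup\Big(R'\setminus\bigcup_{j'\in\mathcal J}A'_{j'}\Big),\qquad U_j=A'_j\cup\Big(R\setminus\bigcup_{i'\in\mathcal I}A_{i'}\Big).$$
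These sets are disjoint exactly when $i\in\mathcal I$ and $j\in\mathcal J$. That is, they are disjoint exactly when the literal linking i and j is both chosen and true.

Let $h=|R|+|R'|$. Pad every $S_i$ to size h from a pool of h new elements, and pad every $U_j$ likewise from a second pool. Let Q consist of all 3h elements, and put $T_j=Q\setminus U_j$. The possible $S_i$ and $T_j$ form a nesting instance with $a=h$ and $b=2h$, in which $\nu^*$ is the maximum number of simultaneously satisfiable clauses.

Take $e=f=1$, so that $n=q+r+t$. By (1),
$$\mu(\nu-1)/\mu(\nu)\le1-4^{-q}n^{-2}\qquad(1\le\nu\le rt).\tag{3}$$

*Part (a).* Take $g=\lceil\sqrt N\rceil$, and let the $A_i$ and $A'_j$ be distinct singletons. Then $n=\Theta(\sqrt N)$. The scores, and the samples of Lemma 6, can be written down in time $2^{O(n\log n)}=2^{o(N)}$. The error in Lemma 6 is negligible against the gap (3). An algorithm with run-time $2^{o(n^2)}$ would thus decide the formula in time $2^{o(N)}$.

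*Part (c).* Let g be a large constant. We obtain the $A_i$ and $A'_j$ from a code, following Kautz and Singleton (1964). Consider words of length $\ell=\lceil\log(r+t)\rceil$ over an alphabet of size $4^L$. At most a fraction $2^\ell4^{-\ell}$ of them agree with a given word in $\ell/L$ or more positions. A greedy search therefore finds, in polynomial time, $2^\ell$ words that pairwise agree in fewer than $\ell/L$ positions. Viewed as sets of (position, symbol) pairs, none is covered by L others.

Now $q=O_g(\log N)$ and $N/g\le n\le O(N/g)+O_g(\log N)$. Choose g so that $c^n\le2^{s_0N/2}$ for large N. Selection classes have in-degree less than q. For large enough c′ they obey the in-degree bound, and $n^{-c'}$ is smaller than the gap (3). The score table takes time $n^{O(\log n)}$ to compute. An $O(c^n)$-time algorithm would thus contradict ETH.

*Part (b).* Start from the groups of part (a), and put $\ell=\lfloor\frac12\sqrt{\log N}\rfloor$. Combine the groups, at most ℓ at a time, into h *rows* of variables and h *columns* of clauses, some possibly empty. Here $h=\Theta(\sqrt N/\ell)$. Index rows and columns by $\mathbb Z_h$.

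Cell $(i,j)$ has at most $\ell^2$ literal occurrences, and $2^{\ell^2}\le N^{1/4}\le h$ for large N. So their truth values can be encoded by one symbol of $\mathbb Z_h$. Let Q consist of h elements $u_i$, h elements $w_j$, and $\mathbb Z_h^2$. We describe the listed sets by their complements in Q.

- Row i lists $\{u_i\}\cup\{w_j,(i+j,z_j):j\in\mathbb Z_h\}$ for each symbol vector z produced by an assignment to its variables.
- Column j lists $\{w_j\}\cup\{u_i,(i+j,z_i):i\in\mathbb Z_h\}$ for each symbol vector z that gives every one of its clauses a true occurrence.
- Cell $(i,j)$ lists $\{u_i,w_j,(i+j,z)\}$ for each $z\in\mathbb Z_h$.

Rows and columns are the lists of the first kind, and cells are those of the second. A cell can be nested only with its own row and its own column. At best it contributes 2 to ν if they agree on its symbol, and 1 otherwise.

For a satisfiable formula, $\nu^*=2h^2$. In the other case, the assignment given by the rows violates $\Omega(N)$ clauses. Each such clause has an occurrence on which its row and column disagree. So $\Omega(N/\ell^2)=\Omega(h^2)$ cells have a disagreement, and $\nu^*\le2h^2-\Omega(h^2)$.

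Take $e=q-a=2h+1$ and $f=q-b=3$. Then $\alpha,\gamma\ge1/2$, and the last factor of (1) is $O(h^2)$. The two cases therefore differ in maximum mass by a constant factor greater than 1. The number of nodes is $8h^2+4h=O(N/\log N)$.

To enlarge the gap, take p disjoint copies, for a constant p. Define ρ using the total number n of nodes, and give the coefficient $-2\omega$ to every set that meets two copies. A class with an edge between copies has mass at most $\exp(ps^*)$. For all other classes the masses multiply. So the maximum mass is $\mu(\nu^*)^p$, and the gap exceeds any given constant for suitable p. Lemma 6 preserves this gap. The reduction takes time $2^{O(n)}=2^{o(N)}$, and $n\log n=O(N)$. This proves (b). □

## Conclusions and Future Work

Ranking equivalence classes by posterior probability instead of score changes the complexity of structure learning. Under the stated hypotheses, the exponent rises from order n to order $n\log n$ for constant-factor answers, and to order $n^2$ for exact ones. For small in-degree, a near-optimal list costs only a factor $2^{o(n)}$ more than *kBestEC*.

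These are worst-case results. The hidden factors are large, and we have not implemented the algorithms. Two questions remain open. The first is where the transition occurs between in-degree $\log n/\log\log n$ and in-degree of order $\log n$. The second is whether, for fixed in-degree, the exact problem can be solved in time $2^{n+o(n)}$.
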